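\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbb}{\mathbb}
\newcommand{\scr}{\mathcal}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\def\qed{\rule{.08in}{.08in}}

\title{\LARGE \bf Certifying a Consensus with Less Information:\\ An Exact Condition for Well-Configuration by Continuous Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of agents with states in $\R^n$ is well-configured if the states must all be equal whenever neighbors agree on the signals passed between them. Zhu, Lin, Liu and Morse proved that a strongly connected graph can be well-configured by linear signals with fewer than $n$ entries if it has an ear decomposition whose ears have length at most $n$. The exact limit for linear signals is a classical tree-packing condition. This paper shows that nonlinear signals go past that limit. For any directed graph and any prescribed signal sizes, a necessary and sufficient condition is given for well-configuration by continuous signals. It can be checked in polynomial time, and when it holds the signals can be taken real analytic. Every strongly connected graph, however long its ears, is well-configured by explicit quadratic signals with $\lfloor n/2\rfloor+1$ entries, and this size is optimal on cycles of three or more agents. A locally convergent algorithm is given for symmetric graphs.
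\end{abstract}

\section{Introduction}

Consensus protocols work by removing the disagreements which agents can see. If every agent sees the whole state of each neighbor in a connected network, the absence of visible disagreement means that a consensus has been reached. If agents see only compressed versions of their neighbors' states, this inference may fail. How far the states can be compressed without losing it is a basic design question.

Zhu, Lin, Liu and Morse \cite{zhu} posed this question for linear compression, and called a network well-configured when the inference is valid. Their main theorem \cite[Theorem 1]{zhu} says that a strongly connected network is well-configured if, on each ear of an ear decomposition, the kernels of the compression matrices are independent. Hence states in $\R^n$ can be compressed on every arc if no ear has more than $n$ arcs \cite[Corollaries 4 and 5]{zhu}. They left open the problem of finding necessary and sufficient conditions, and the treatment of graphs which are not strongly connected. The same linear property appears as connectivity of a matrix-weighted graph in \cite{tuna}. It also appears in rigidity theory, where the work of Tay \cite{tay} and Whiteley \cite{whiteley} yields the exact limit of linear design: the network must have room for $n$ edge-disjoint spanning trees. For example, on a cycle of more than $n$ agents, every linear design sends a full state over some arc.

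This paper shows that such restrictions are largely due to linearity, and finds the exact limit when linearity is dropped. There are $m>1$ agents, labeled by $\mathbf m=\{1,\ldots,m\}$, and agent $i$ has a state $x_i\in\R^n$. The neighbor graph $\bbb N$ is a directed graph on $\mathbf m$ without self-arcs, and $\scr N_i$ is the set of $j$ for which $(j,i)$ is an arc. Over arc $(j,i)$, agent $i$ receives the signal $s_{ji}=f_{ji}(x_j)$, where
$$f_{ji}:\R^n\to\R^{r_{ji}}$$
is a continuous map known to both agents. The positive integer $r_{ji}$ is the {\em size} of the signal. The model of \cite{zhu} is the case $f_{ji}(x)=C_{ji}x$. Continuity prevents a state from being hidden in the digits of one number: if $r_{ji}<n$, then $f_{ji}$ cannot be injective.

Our main result, Theorem \ref{thm:main}, decides for every $\bbb N$, $n$ and choice of sizes whether well-configuring signals exist. The tree-packing condition imposes one inequality for each partition of the agents. We show that for continuous signals just one of these inequalities is necessary and sufficient. In particular, at least $n$ scalars must cross every cut, and $n+1$ are always enough. Theorem \ref{thm:ear} extends the ear theorem of \cite{zhu} by explicit quadratic signals which work on ears of any length.

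The closest nonlinear results we know concern finite alphabets. Liang and Vaidya \cite{liang} and Alon, Efremenko and Sudakov \cite{alon} studied how many bits a network needs in order to test whether all its inputs are equal. The latter beat linear protocols by using Behrend's convexity construction \cite{behrend}, and the signals of Theorem \ref{thm:ear} are a continuous version of that idea. Vrana and Christandl \cite{vrana} proved that edge connectivity is the asymptotic rate in a related problem of entanglement distillation, using a semidefinite quadratic form which is a sum of local terms. The rates in \cite{alon,vrana} are asymptotic and involve no continuity. Theorem \ref{thm:main} is exact in each dimension, and it turns on the difference between cuts of size $n$ and cuts of size $n+1$. To our knowledge it is new.

\section{Well-configured Systems}

Following \cite{zhu}, states $x_1,\ldots,x_m$ are in {\em local agreement} if $f_{ji}(x_i)=f_{ji}(x_j)$ for every arc $(j,i)$, and they form a {\em consensus} if they are all equal. The signals {\em well-configure} $\bbb N$ if every local agreement is a consensus.

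Local agreement does not depend on the directions of the arcs or on how scalars are grouped into signals. We therefore define the {\em channel graph} $\bbb G$ to be the undirected multigraph obtained by replacing each arc $(j,i)$ with $r_{ji}$ parallel edges. Choosing signals amounts to choosing a continuous function $f_e:\R^n\to\R$ for each edge $e$ of $\bbb G$. A multigraph is called {\em configurable} if some such choice well-configures it.

For a nonempty proper vertex subset $\scr S$, the {\em cut} $\delta(\scr S)$ is the set of edges with exactly one end in $\scr S$. Its two {\em sides} are the subgraphs induced by $\scr S$ and by its complement. A multigraph is {\em $k$-edge-connected} if each cut has at least $k$ edges. A single vertex is both $k$-edge-connected and configurable.

For a partition $\scr P$ of the vertices into $|\scr P|$ nonempty parts, let $w(\scr P)$ be the number of edges of $\bbb G$ which join different parts. Consider the inequality
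\begin{equation}\label{eq:partition}
w(\scr P)\ge n(|\scr P|-1).
\end{equation}
The following known fact \cite{tay,whiteley} is the benchmark for our results. We include its short proof.

\begin{proposition}\label{prop:linear}
$\bbb N$ can be well-configured by linear signals of sizes $r_{ji}$ if and only if \eqref{eq:partition} holds for every partition $\scr P$.
\end{proposition}

{\bf Proof of Proposition \ref{prop:linear}:}
The states which are constant on each part of $\scr P$ form a space of dimension $n|\scr P|$. On this space local agreement consists of $w(\scr P)$ linear equations, whose solution space must have dimension $n$. This gives \eqref{eq:partition}. Conversely, by the theorem of Tutte and Nash-Williams \cite{tutte,nash}, \eqref{eq:partition} holds for all $\scr P$ if and only if $\bbb G$ has $n$ edge-disjoint spanning trees. Let the edges of the $k$th tree carry the $k$th coordinate of the state.
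\hfill$\qed$

To discuss approximate agreement, write $x=(x_1,\ldots,x_m)$ and define the {\em disagreement} and the {\em residual} by
$$\Delta(x)=\max_{i,j}\|x_i-x_j\|,\quad \rho(x)=\max_{e}|f_e(x_i)-f_e(x_j)|.$$
In the second maximum $i$ and $j$ are the ends of $e$, and $\rho=0$ if there are no edges. Signals satisfy the {\em square-root bound} if on each bounded set of states there is a constant $\kappa$ such that
\begin{equation}\label{eq:sqrt}
\Delta(x)\le\kappa\sqrt{\rho(x)}.
\end{equation}
Such signals clearly well-configure the graph.

\section{System Design}

We begin with an explicit design for strongly connected graphs, which shows how convexity can replace linear independence. We then solve the design problem for all graphs.

\subsection{Strongly Connected Graphs}

An {\em ear decomposition} of $\bbb N$ is a sequence of arc-disjoint subgraphs $\bbb E_0,\ldots,\bbb E_p$, called ears, whose union is $\bbb N$. The ear $\bbb E_0$ is a directed cycle. Each later ear is either a directed cycle which meets the earlier ears in one vertex, or a directed path which meets them in exactly its two ends. Every strongly connected graph with at least two vertices has one \cite[Theorem 7.2.2]{digraphs}.

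Let $h=\lfloor n/2\rfloor$. If $n$ is odd, write a state as $z=(a,b,\sigma)$ with $a,b\in\R^h$ and $\sigma\in\R$. If $n$ is even, write $z=(a,b)$ and put $\sigma=0$. For $k=1,2,\ldots$ define
\begin{equation}\label{eq:quadratic}
g_k(z)=\big(a+kb,\;\sigma+k\|b\|^2\big)\in\R^{h+1}.
\end{equation}
Only the last entry of $g_k$ is nonlinear.

\begin{theorem}\label{thm:ear}
Let $\bbb N$ be strongly connected, and fix an ear decomposition. Assume that each ear carries either linear signals whose kernels form an independent family, or the signals $g_1,g_2,\ldots$ in the order of its arcs. Then $\bbb N$ is well-configured. In particular, every strongly connected graph can be well-configured by quadratic signals of size $\lfloor n/2\rfloor+1$.
\end{theorem}

The case in which all ears are of the first kind is \cite[Theorem 1]{zhu}. Ears of the second kind are handled by the following lemma.

\begin{lemma}\label{lem:ear}
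Let $z_0,\ldots,z_l\in\R^n$ satisfy $z_l=z_0$ and $g_k(z_{k-1})=g_k(z_k)$ for $1\le k\le l$. Then all the $z_k$ are equal.
\end{lemma}

{\bf Proof of Lemma \ref{lem:ear}:}
Let $p_k$ be the common value of $g_k(z_{k-1})$ and $g_k(z_k)$, and let $b_k$ be the $b$-component of $z_k$. For $1\le k<l$,
$$p_{k+1}-p_k=g_{k+1}(z_k)-g_k(z_k)=(b_k,\|b_k\|^2).$$
Since $z_l=z_0$, we also have $p_l-p_1=(l-1)(b_0,\|b_0\|^2)$. Therefore
$$\sum_{k=1}^{l-1}b_k=(l-1)b_0,\qquad \sum_{k=1}^{l-1}\|b_k\|^2=(l-1)\|b_0\|^2.$$
Expanding the squares gives $\sum_{k=1}^{l-1}\|b_k-b_0\|^2=0$, so all the $b_k$ are equal. The equation $g_k(z_{k-1})=g_k(z_k)$ now shows that $z_{k-1}$ and $z_k$ have the same $a$ and the same $\sigma$.
\hfill$\qed$

{\bf Proof of Theorem \ref{thm:ear}:}
Take states in local agreement, and consider the ears in order. Let $z_0,\ldots,z_l$ be the states along the current ear. Then $z_l=z_0$, either because the ear is a cycle or because, by induction, all states on earlier ears are equal. If the ear is of the first kind, the differences $z_k-z_{k-1}$ lie in independent subspaces and sum to zero, so they vanish. Otherwise Lemma \ref{lem:ear} applies. Thus the states are constant on the ear. Each ear after the first shares a vertex with the earlier ones, which completes the induction.
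\hfill$\qed$

\begin{example}
Let $n=3$. A directed cycle of any length is well-configured if its $k$th arc carries the two numbers $a+kb$ and $\sigma+kb^2$. By Proposition \ref{prop:linear}, linear signals of size two work only if the cycle has at most three agents.
\hfill$\Box$
\end{example}

\subsection{General Directed Graphs}

A {\em cluster} of $\bbb G$ is a maximal vertex set which induces an $(n+1)$-edge-connected subgraph. If two intersecting sets induce such subgraphs, then so does their union, because any cut of the union splits one of the two sets. Hence the clusters form a partition of the vertices, denoted by $\scr P^*$.

\begin{theorem}\label{thm:main}
For any directed graph $\bbb N$, any $n\ge1$ and any signal sizes $r_{ji}$, the following are equivalent.
\begin{enumerate}
\item $\bbb N$ can be well-configured by continuous signals of these sizes.
\item There are real analytic signals of these sizes which satisfy the square-root bound \eqref{eq:sqrt}.
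\item The partition into clusters satisfies
$$w(\scr P^*)\ge n(|\scr P^*|-1).$$
\end{enumerate}
In particular, these statements hold if $\bbb G$ is $(n+1)$-edge-connected, and fail if $\bbb G$ is not $n$-edge-connected.
\end{theorem}

The proof has a topological part, which deals with cuts of at most $n$ edges, and a constructive part, which deals with graphs having no such cut. For the first we use Brouwer's invariance of domain: if a continuous map $\R^n\to\R^c$ is injective, then $c\ge n$, and its image is open when $c=n$.

\begin{lemma}\label{lem:cut}
If a multigraph is configurable, then each of its cuts has at least $n$ edges, and both sides of any cut with exactly $n$ edges are configurable.
\end{lemma}

{\bf Proof of Lemma \ref{lem:cut}:}
Fix well-configuring functions $f_e$ and a cut $\delta(\scr S)$, and let $F(z)=(f_e(z))_{e\in\delta(\scr S)}$. If $F(z)=F(\tilde z)$, then assigning $z$ to the agents in $\scr S$ and $\tilde z$ to the others gives a local agreement, so $z=\tilde z$. Thus $F$ is injective and $|\delta(\scr S)|\ge n$.

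Suppose that $|\delta(\scr S)|=n$. The image of $F$ is open, so it contains a product $\prod_e I_e$ of nonempty open intervals. The preimage of this product contains an open ball $\scr B$. Let $x_i\in\scr B$, $i\in\scr S$, be in local agreement on the subgraph induced by $\scr S$. For $e\in\delta(\scr S)$ let $i(e)$ be the end of $e$ in $\scr S$. Since $f_e(x_{i(e)})\in I_e$ for each such $e$, there is a single $z\in\R^n$ with
$$f_e(z)=f_e(x_{i(e)}),\qquad e\in\delta(\scr S).$$
Assigning $z$ to every agent outside $\scr S$ gives a local agreement on the whole graph. Hence the $x_i$, $i\in\scr S$, are equal. Composing the $f_e$ with one homeomorphism from $\R^n$ onto $\scr B$ therefore well-configures the subgraph induced by $\scr S$. The other side is treated in the same way.
\hfill$\qed$

For the constructive part, assume that $\bbb G$ is $(n+1)$-edge-connected, with $m\ge2$ vertices and $d$ edges. The signals will be the edge values of the unique optimal flow in a network with quadratic losses, with the state as a parameter of the objective. Each constraint will involve only the edges at one agent, and the objective only the edges at agent 1. A local agreement will then define a flow which is feasible and has the optimal value, so it must be the optimal flow. We must also ensure that the edges at any one agent determine the parameter, and we arrange this first.

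Orient the edges arbitrarily. Let $J$ be the $m\times d$ incidence matrix and $J_i$ its $i$th row, so that $\sum_iJ_i=0$. Let $R_i$ be the matrix which restricts a vector in $\R^d$ to the edges at vertex $i$. A prime denotes transposition. Given symmetric positive definite matrices $A_2,\ldots,A_m$ of the appropriate sizes, put
\begin{equation}\label{eq:Pi}
A=\sum_{i=2}^mR_i'A_iR_i,\qquad \Pi=Z(Z'AZ)^{-1}Z',
\end{equation}
where the columns of $Z$ are a basis of ${\rm kernel}\;J$. Each edge has an end other than vertex 1, so $A$ is positive definite. The matrix $\Pi$ is positive semidefinite and does not depend on the basis chosen.

The next proof uses the device of stiffening a family of disjoint paths, which comes from the rubber band method of Linial, Lov\'asz and Wigderson \cite{llw}.

\begin{lemma}\label{lem:rank}
If $\bbb G$ is $(n+1)$-edge-connected and $m\ge 2$, then there are positive definite $A_2,\ldots,A_m$ and a matrix $B$ with $n$ columns such that
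\begin{equation}\label{eq:rank}
{\rm rank}\;R_i\Pi R_1'B=n,\qquad i\in\mathbf m.
\end{equation}
\end{lemma}

{\bf Proof of Lemma \ref{lem:rank}:}
First fix one vertex $i\ne1$. By Menger's theorem there are $n+1$ edge-disjoint simple paths from 1 to $i$. Let $\pi_0,\ldots,\pi_n\in\{0,\pm1\}^d$ be their signed indicator vectors, and let $\scr W$ be the span of these vectors. A vector $y\in\R^d$ lies in $\scr W$ exactly when it satisfies the following equations:
\begin{itemize}
\item $y_e=0$ for each edge $e$ on none of the paths;
\item $(\pi_k)_ey_e-(\pi_k)_{\tilde e}y_{\tilde e}=0$ for each $k$ and each pair $e,\tilde e$ of consecutive edges on the $k$th path.
\end{itemize}
Each equation involves only edges at a single vertex other than 1. So the sum of the squares of the left-hand sides is $y'Ny$, where $N=\sum_{j=2}^mR_j'N_jR_j$, each $N_j$ is positive semidefinite, and ${\rm kernel}\;N=\scr W$.

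Take $A_j=I+sN_j$ with $s>0$. Then $A=A_0+sN$, where $A_0=\sum_{j=2}^mR_j'R_j$ is positive definite. Choose $Z$ so that $Z'A_0Z=I$ and $Z'NZ$ is diagonal. Formula \eqref{eq:Pi} then shows that $\Pi\to YY'$ as $s\to\infty$, where $Y$ consists of the columns of $Z$ corresponding to zero diagonal entries. These columns are a basis of $\scr W\cap{\rm kernel}\;J$. The $\pi_k$ are independent, and the vectors $J\pi_k$ are equal and nonzero. Hence
$$\scr W\cap{\rm kernel}\;J=\Big\{\sum_{k=0}^n\beta_k\pi_k:\ \sum_{k=0}^n\beta_k=0\Big\},$$
and $Y$ has $n$ columns. Each path has its own edge at vertex 1 and its own edge at vertex $i$, so $R_1$ and $R_i$ are injective on $\scr W$. With $B=R_1Y$ we obtain
$$R_i\Pi R_1'B\;\longrightarrow\;(R_iY)\,(R_1Y)'(R_1Y),$$
and the limit has rank $n$. Thus \eqref{eq:rank} holds for this $i$ when $s$ is large.

The admissible tuples $(A_2,\ldots,A_m,B)$ form a nonempty open subset of a real vector space. For each $i\neq1$, we have found an $n\times n$ minor of $R_i\Pi R_1'B$ which is a nonzero rational function of the tuple. The product of these $m-1$ functions is nonzero, so one tuple satisfies \eqref{eq:rank} for all $i\neq1$.

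This tuple also works for $i=1$. If $R_1\Pi R_1'B\xi=0$, then $v=R_1'B\xi$ satisfies $v'\Pi v=0$. Hence $\Pi v=0$, so $R_2\Pi R_1'B\xi=0$ and $\xi=0$.
\hfill$\qed$

\begin{lemma}\label{lem:construct}
If $\bbb G$ is $(n+1)$-edge-connected, then there are real analytic functions $f_e:\R^n\to\R$ which satisfy the square-root bound.
\end{lemma}

{\bf Proof of Lemma \ref{lem:construct}:}
A single vertex needs no signals, so let $m\ge2$. Take $A_2,\ldots,A_m$ and $B$ from Lemma \ref{lem:rank}. For $y\in\R^d$, $\mu=(\mu_2,\ldots,\mu_m)$ and $\xi\in\R^n$, define
\begin{align*}
\phi_i(y)&=J_iy+\tfrac12(R_iy)'A_i(R_iy),\qquad 2\le i\le m,\\
L(y,\mu,\xi)&=\sum_{i=2}^m\mu_i\phi_i(y)+J_1y-\xi'B'R_1y.
\end{align*}
Note that $\phi_i$ depends on $y$ only through $R_iy$, and that the last two terms of $L$ depend on $y$ only through $R_1y$.

{\em Step 1: Construction of the signals.} Consider the equations
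\begin{equation}\label{eq:kkt}
\nabla_yL(y,\mu,\xi)=0,\qquad \phi_i(y)=0,\quad 2\le i\le m.
\end{equation}
Since $\sum_iJ_i=0$, they hold at $y=0$, $\mu=(1,\ldots,1)$, $\xi=0$. Their Jacobian with respect to $(y,\mu)$ at this point is
$$\begin{bmatrix}A&\hat J'\\ \hat J&0\end{bmatrix},$$
where $\hat J$ is $J$ without its first row. We have ${\rm kernel}\;\hat J={\rm kernel}\;J$, and $\hat J$ has full row rank because $\bbb G$ is connected. As $A$ is positive definite, the Jacobian is nonsingular. The analytic implicit function theorem gives a real analytic solution $y(\xi),\mu(\xi)$ of \eqref{eq:kkt} near $\xi=0$ through this point.

Differentiating \eqref{eq:kkt} at $\xi=0$ gives
$$A\,Dy(0)+\hat J'D\mu(0)=R_1'B,\qquad \hat J\,Dy(0)=0.$$
By the second equation $Dy(0)=ZT$ for some matrix $T$. Multiplying the first by $Z'$ gives $Z'AZT=Z'R_1'B$. Hence $Dy(0)=\Pi R_1'B$, and each $R_iDy(0)$ is injective by \eqref{eq:rank}.

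By continuity of $\mu$ and $Dy$, there are $\varepsilon,c>0$ with the following properties. The solution is analytic on a neighborhood of the closed ball $\|\xi\|\le\varepsilon$, all $\mu_i(\xi)\ge\frac12$ on this ball, and
\begin{equation}\label{eq:inject}
\|R_iy(\xi)-R_iy(\tilde\xi)\|\ge c\|\xi-\tilde\xi\|,\qquad i\in\mathbf m,
\end{equation}
for all $\xi,\tilde\xi$ in the ball. Define
$$f_e(z)=y_e(\psi(z)),\qquad \psi(z)=\frac{\varepsilon z}{\sqrt{1+\|z\|^2}}.$$
The map $\psi$ is an analytic diffeomorphism from $\R^n$ onto the open ball, so each $f_e$ is analytic on $\R^n$.

{\em Step 2: The square-root bound.} Take any states $x_1,\ldots,x_m$, and write $\xi_i=\psi(x_i)$ and $\rho=\rho(x)$. The constants implicit in $O(\cdot)$ below do not depend on the states. Define $\hat y\in\R^d$ by $\hat y_e=y_e(\xi_i)$, where $i$ is the end of $e$ with the smaller label. Then
\begin{equation}\label{eq:patch}
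R_1\hat y=R_1y(\xi_1),\qquad \|R_i\hat y-R_iy(\xi_i)\|_\infty\le\rho
\end{equation}
for all $i$. The vectors $\hat y$ and $y(\xi_i)$ lie in a fixed bounded set. Since $\phi_i$ is a polynomial in $R_iy$ and $\phi_i(y(\xi_i))=0$, it follows that $|\phi_i(\hat y)|=O(\rho)$ for $i\ge2$.

Put $y^*=y(\xi_1)$ and $\ell(y)=L(y,\mu(\xi_1),\xi_1)$. The function $\ell$ is quadratic, its gradient vanishes at $y^*$, and its Hessian is $\sum_{i\ge2}\mu_i(\xi_1)R_i'A_iR_i\succeq\frac12A$. Therefore
\begin{align*}
\tfrac14(\hat y-y^*)'A(\hat y-y^*)&\le\ell(\hat y)-\ell(y^*)\\
&=\sum_{i=2}^m\mu_i(\xi_1)\phi_i(\hat y)=O(\rho).
\end{align*}
The first equality uses $R_1\hat y=R_1y^*$ and $\phi_i(y^*)=0$. Thus $\|\hat y-y^*\|=O(\sqrt\rho)$. By \eqref{eq:inject} and \eqref{eq:patch},
\begin{align*}
c\|\xi_i-\xi_1\|&\le\|R_iy(\xi_i)-R_i\hat y\|+\|R_i\hat y-R_iy^*\|\\
&=O(\rho+\sqrt\rho).
\end{align*}
The $f_e$ are bounded, so the right-hand side is $O(\sqrt\rho)$. Finally, $\psi$ maps each bounded set into a closed ball of radius less than $\varepsilon$, on which $\psi^{-1}$ is Lipschitz. This proves \eqref{eq:sqrt}.
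\hfill$\qed$

It remains to combine the two parts.

{\bf Proof of Theorem \ref{thm:main}:}
For any multigraph $\bbb G$ without loops, with cluster partition $\scr P^*$, put
$$\eta(\bbb G)=n(|\scr P^*|-1)-w(\scr P^*).$$
We prove three claims by induction on the number of clusters:
\begin{itemize}
\item[(a)] $\eta(\bbb G)\ge0$;
\item[(b)] if $\bbb G$ is configurable, then $\eta(\bbb G)=0$;
\item[(c)] if $\eta(\bbb G)=0$, then $\bbb G$ has analytic signals satisfying the square-root bound.
\end{itemize}
Statement 3 of the theorem says that $\eta(\bbb G)\le0$, and statement 2 implies statement 1. So these claims give the equivalence.

If there is one cluster, then $\eta(\bbb G)=0$ and Lemma \ref{lem:construct} applies. Otherwise $\bbb G$ has a cut with $q\le n$ edges. Call its sides $\bbb G_1$ and $\bbb G_2$. The cut cannot split a cluster, so the clusters of $\bbb G$ are exactly those of $\bbb G_1$ together with those of $\bbb G_2$. Consequently
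\begin{equation}\label{eq:eta}
\eta(\bbb G)=\eta(\bbb G_1)+\eta(\bbb G_2)+(n-q).
\end{equation}
All three terms are nonnegative, by induction and the choice of the cut. This proves (a).

If $\bbb G$ is configurable, Lemma \ref{lem:cut} shows that $q=n$ and that both sides are configurable. By induction all three terms in \eqref{eq:eta} vanish, which proves (b).

If $\eta(\bbb G)=0$, then $q=n$ and $\eta(\bbb G_1)=\eta(\bbb G_2)=0$. Give each side the signals supplied by induction, and let the $k$th edge of the cut carry the $k$th coordinate of the state. On a bounded set of states, two agents on the same side differ by $O(\sqrt\rho)$. Passing through the $k$th edge of the cut, we see that two agents on opposite sides differ in coordinate $k$ by at most $\rho+O(\sqrt\rho)$. Since $\rho$ is bounded on this set, (c) follows.

The last sentence of the theorem follows from Lemmas \ref{lem:construct} and \ref{lem:cut}.
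\hfill$\qed$

The proof also gives a polynomial-time test. Split the graph along any cut with at most $n$ edges, and repeat on both sides until no such cut remains. The graph is configurable if and only if every cut used had exactly $n$ edges. This takes fewer than $2m$ minimum cut computations.

When the smallest cut has exactly $n$ edges, either answer can occur.

\begin{example}
Let $n=2$, let all signals be scalars, and let $\bbb G$ be the complete bipartite graph $K_{3,3}$. It has 9 edges, while linear signals need $n(m-1)=10$. It is 3-edge-connected, so it is configurable. Now add a seventh agent joined to the two ends of an edge $e$. There are two clusters with two edges between them, so the new graph is configurable. Next delete $e$. The graph is still 2-edge-connected, but each of its subgraphs has a vertex of degree at most two, so all seven clusters are single vertices. Since $10<2\cdot6$, no continuous signals well-configure it.
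\hfill$\Box$
\end{example}

For signals of a common size we obtain the following. The second statement replaces the condition on ear lengths in \cite[Corollaries 4 and 5]{zhu}.

\begin{corollary}\label{cor:uniform}
Let $\bbb N$ be weakly connected, and let $k$ be the least number of arcs, counted in both directions, between a nonempty proper vertex subset and its complement. For continuous signals the following hold.
\begin{enumerate}
\item A common size $r$ suffices for well-configuration if $r>n/k$, and does not suffice if $r<n/k$.
\item If $n\ge3$, then $\bbb N$ can be well-configured with all sizes less than $n$ if and only if $k\ge2$. This includes every strongly connected graph.
\item On a directed cycle with $m\ge3$, the least common size is $\lfloor n/2\rfloor+1$. Thus the size in Theorem \ref{thm:ear} is optimal.
\end{enumerate}
\end{corollary}

{\bf Proof of Corollary \ref{cor:uniform}:}
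With common size $r$, the smallest cut of $\bbb G$ has $kr$ edges, which gives the first statement. If $k\ge2$ and $n\ge3$, then $n-1>n/k$. If $k=1$, some arc forms a cut by itself and needs size at least $n$. This gives the second statement. On a cycle with $r\le n/2$, every vertex of $\bbb G$ has degree at most $n$, so all clusters are single vertices. Then $w(\scr P^*)=mr\le mn/2<n(m-1)$, and Theorem \ref{thm:main} excludes this size.
\hfill$\qed$

On a long cycle, Theorem \ref{thm:ear} uses $m(\lfloor n/2\rfloor+1)$ scalars in total, while any linear design uses at least $n(m-1)$. The saving approaches a factor of two as $m$ and $n$ grow. No graph allows a larger factor. Indeed, in a configurable graph each cut has at least $n$ edges, so $w(\scr P)\ge n|\scr P|/2$ whenever $|\scr P|\ge2$. Doubling all sizes therefore gives \eqref{eq:partition} for every partition.

The saving has a price. Well-configuring linear signals satisfy $\Delta\le\kappa\rho$, because $\Delta$ and $\rho$ are then seminorms with the same kernel. Beyond the linear range, smooth signals cannot do better than the square root in Theorem \ref{thm:main}.

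\begin{proposition}\label{prop:exponent}
Suppose that \eqref{eq:partition} fails for some partition. Then no twice continuously differentiable signals satisfy $\Delta(x)\le\kappa\rho(x)^\gamma$, with $\gamma>1/2$ and $\kappa$ constant, in a neighborhood of a consensus.
\end{proposition}

{\bf Proof of Proposition \ref{prop:exponent}:}
Let $z$ be the consensus value. By Proposition \ref{prop:linear}, the linear signals $Df_{ji}(z)$ have a local agreement $v_1,\ldots,v_m$ which is not a consensus. For $x_i=z+sv_i$ we have $\Delta(x)=|s|\Delta(v)$, while Taylor's theorem gives $\rho(x)=O(s^2)$. The bound fails as $s\to0$.
\hfill$\qed$

\subsection{Symmetric Directed Graphs}

The graph $\bbb N$ is {\em symmetric} if the reverse of each arc is also an arc. For such graphs it is useful to require $f_{ij}=f_{ji}$, so that both agents on a link can evaluate the same mismatch. Under this requirement, \cite[Theorem 3]{zhu} compresses every signal when the undirected graph of links is 2-edge-connected and has an ear decomposition with ears of length at most $n$.

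\begin{corollary}\label{cor:symmetric}
Let $\bbb N$ be symmetric, with $r_{ij}=r_{ji}$. Theorem \ref{thm:main} remains true under the requirement $f_{ij}=f_{ji}$, provided each pair of opposite arcs contributes only $r_{ij}$ edges to $\bbb G$. In particular, for $n\ge3$, such signals can well-configure $\bbb N$ with all sizes less than $n$ if and only if the undirected graph of links is 2-edge-connected.
\end{corollary}

{\bf Proof of Corollary \ref{cor:symmetric}:}
Opposite arcs impose the same equations. Delete one arc of each pair, and apply Theorem \ref{thm:main} and Corollary \ref{cor:uniform}.
\hfill$\qed$

\section{An Algorithm for Symmetric Directed Graphs}

Let $\bbb N$ be symmetric and $f_{ij}=f_{ji}$. The gradient method of \cite[Section IV]{zhu} has the nonlinear counterpart
\begin{align}
x_i(t+1)=x_i(t)-\alpha\sum_{j\in\scr N_i}&Df_{ji}(x_i(t))'\nonumber\\
&\times\big(f_{ji}(x_i(t))-s_{ji}(t)\big),\label{eq:algorithm}
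\end{align}
where $s_{ji}(t)=f_{ji}(x_j(t))$. Each agent uses only its own state and the signals it receives.

\begin{theorem}\label{thm:algorithm}
Suppose that real analytic signals with $f_{ij}=f_{ji}$ well-configure a symmetric graph $\bbb N$. For each consensus $x^*$ there are a neighborhood $\scr U$ of $x^*$ and a number $\alpha_0>0$ such that \eqref{eq:algorithm} converges to a consensus whenever $x(0)\in\scr U$ and $0<\alpha\le\alpha_0$.
\end{theorem}

The proof is the standard finite-length argument for analytic cost functions \cite{absil}. It uses the {\L}ojasiewicz inequality: if $V$ is real analytic and $V(x^*)=0$, then $\|\nabla V\|\ge c|V|^\theta$ near $x^*$ for some $c>0$ and $\theta\in(0,1)$.

{\bf Proof of Theorem \ref{thm:algorithm}:}
The algorithm is $x(t+1)=x(t)-\alpha\nabla V(x(t))$, where
$$V(x)=\tfrac12\sum_{\{i,j\}}\|f_{ij}(x_i)-f_{ij}(x_j)\|^2$$
and the sum is over links. Choose $\varepsilon,\Lambda>0$ so that, within distance $2\varepsilon$ of $x^*$, the {\L}ojasiewicz inequality holds and $\nabla V$ is $\Lambda$-Lipschitz. Let $\alpha_0=1/\Lambda$ and $V_t=V(x(t))$.

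Suppose that $\|x(t)-x^*\|<\varepsilon$. Since $\nabla V(x^*)=0$, the next step has length less than $\varepsilon$. The Lipschitz bound then gives $V_t-V_{t+1}\ge\frac\alpha2\|\nabla V(x(t))\|^2$. If $V_t>0$, concavity yields
\begin{align*}
V_t^{1-\theta}-V_{t+1}^{1-\theta}&\ge(1-\theta)V_t^{-\theta}(V_t-V_{t+1})\\
&\ge\tfrac12c(1-\theta)\|x(t+1)-x(t)\|.
\end{align*}
If $V_t=0$, the iteration stays at $x(t)$. Let $\scr U$ be the set of $x$ for which
$$\|x-x^*\|+\frac{2V(x)^{1-\theta}}{c(1-\theta)}<\varepsilon.$$
Summing the inequalities above shows, by induction on $t$, that a trajectory starting in $\scr U$ stays within $\varepsilon$ of $x^*$ and has finite length. At its limit $\nabla V=0$, so $V=0$ by the {\L}ojasiewicz inequality. The limit is thus a local agreement, and hence a consensus.
\hfill$\qed$

\section{Conclusion}

We have characterized the directed graphs and signal sizes for which continuous signals can make local agreement imply consensus. The condition is a single partition inequality. For $n\ge3$ it allows every arc of every strongly connected graph to be compressed, without the bound on ear lengths needed in \cite{zhu}. The gain over the best linear design can approach a factor of two. It necessarily comes from nonlinear signals, and beyond the linear range the square-root error bound is the best that smooth signals can offer.

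The well-configuration results hold for all states in $\R^n$, but the convergence result is local and is limited to symmetric graphs. We have not given a globally convergent rule for these signals, or a rule for general directed graphs. It also remains open whether polynomial signals suffice in every case of Theorem \ref{thm:main}, as they do in Theorem \ref{thm:ear}.

\begin{thebibliography}{99}

\bibitem{zhu} J. Zhu, Y. Lin, J. Liu, and A. S. Morse. Reaching a consensus with limited information. In {\em Proc. 61st IEEE Conference on Decision and Control}, pages 4579--4584, 2022. arXiv:2204.00199; statement numbers refer to the arXiv version.

\bibitem{tuna} S. E. Tuna. Observability through matrix-weighted graph. arXiv:1603.07637, 2016.

\bibitem{tay} T.-S. Tay. Rigidity of multi-graphs. I. Linking rigid bodies in $n$-space. {\em Journal of Combinatorial Theory, Series B}, 36:95--112, 1984.

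\bibitem{whiteley} W. Whiteley. The union of matroids and the rigidity of frameworks. {\em SIAM Journal on Discrete Mathematics}, 1:237--255, 1988.

\bibitem{liang} G. Liang and N. Vaidya. Multiparty equality function computation in networks with point-to-point links. In {\em Proc. SIROCCO}, 2011.

\bibitem{alon} N. Alon, K. Efremenko, and B. Sudakov. Testing equality in communication graphs. {\em IEEE Transactions on Information Theory}, 63:7569--7574, 2017.

\bibitem{behrend} F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. {\em Proceedings of the National Academy of Sciences}, 32:331--332, 1946.

\bibitem{vrana} P. Vrana and M. Christandl. Entanglement distillation from Greenberger--Horne--Zeilinger shares. {\em Communications in Mathematical Physics}, 352:621--627, 2017.

\bibitem{tutte} W. T. Tutte. On the problem of decomposing a graph into $n$ connected factors. {\em Journal of the London Mathematical Society}, 36:221--230, 1961.

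\bibitem{nash} C. St. J. A. Nash-Williams. Edge-disjoint spanning trees of finite graphs. {\em Journal of the London Mathematical Society}, 36:445--450, 1961.

\bibitem{digraphs} J. Bang-Jensen and G. Gutin. {\em Digraphs: Theory, Algorithms and Applications}. Springer, first edition, 2001.

\bibitem{llw} N. Linial, L. Lov\'asz, and A. Wigderson. Rubber bands, convex embeddings and graph connectivity. {\em Combinatorica}, 8:91--102, 1988.

\bibitem{absil} P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. {\em SIAM Journal on Optimization}, 16:531--547, 2005.

\end{thebibliography}

\end{document}
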